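# The Price of Convexity in Hierarchical k-Median Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Euclidean $k$-median clusters can be taken convex, and nested clusterings that are within a constant factor of optimal for every $k$ always exist. In this paper we ask what it costs to have both properties, that is, to build the hierarchy by hyperplane cuts. For guarantees that hold for all $k$ simultaneously we give an exact answer. In every dimension $d\ge2$ and for every nondecreasing $f\ge1$, ratio $O(f(k))$ is achievable if and only if $\sum_k 1/f(k)$ converges. For $k$-means the condition is $\sum_k 1/\sqrt{f(k)}<\infty$. The upper bounds come from a deterministic polynomial-time algorithm, with constants independent of $d$. If the guarantee is only required in expectation for each fixed $k$, the price for $k$-median drops exponentially, to $O(\log^3k)$. For $k$-means it becomes $k$, up to logarithmic factors.

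## 1 Introduction

A hierarchical clustering describes a data set at every resolution at once. For Euclidean data, a common way to build one is to split clusters by hyperplanes, as bisecting $k$-means, $k$-d trees and random projection trees do. No cluster then surrounds another, and a new point can be placed in the hierarchy by a sequence of linear tests. We call such a hierarchy *convex*.

Here we study convex hierarchies for the hierarchical Euclidean $k$-median problem. One seeks nested partitions $\mathcal P_1,\dots,\mathcal P_n$ of the input such that, for each $k$, the cost of $\mathcal P_k$ is close to that of the best unconstrained solution with $k$ centers. We allow distances to be raised to any fixed power $z\ge1$, so that $z=1$ is $k$-median and $z=2$ is $k$-means.

Without convexity the problem is well understood up to constants. Plaxton [17] and Lin et al. [13] obtain constant ratios, and the best possible constant is known as the price of hierarchy [1, 16]. Cohen-Addad, Lattanzi, Norouzi-Fard, Sohler and Svensson [5] give a parallel algorithm that runs a greedy rule on a random quadtree, and Goranci et al. [11] improve its embedding step.

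The work [5] is our starting point. Its quadtree consists of hyperplane cuts, but the clusters it outputs are cubes with smaller cubes removed. Are these holes necessary? It also proves two guarantees, one in expectation for each fixed $k$ and one for all $k$ simultaneously, which differ by a logarithmic factor. We find that under convexity the two guarantees have very different prices.

A related line of research concerns explainable clustering [7, 9, 10, 14], which bounds the cost of an axis-parallel decision tree built for one given $k$. Hyperplane hierarchies have been analyzed in terms of intrinsic dimension [6] and of a revenue objective [18]. We know of no earlier bounds on the best ratio they can achieve against the optimum at every $k$.

The closest result in form is due to Elkin, Filtser and Neiman [8]. They show that a summability condition governs the prioritized distortion of embedding a metric into one tree. Their trees need not be convex. In our problem the condition is caused entirely by convexity, since otherwise the ratio is constant.

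**Our Results.** Throughout, $f:\mathbb N\to[1,\infty)$ is nondecreasing, and hidden constants may depend on $z$. Our main result determines all achievable simultaneous guarantees.

**Theorem 1.1** *Let $z\ge1$ and $d\ge2$. The following are equivalent.*

1. *There is a constant $C$ such that every input $P$ in $\mathbb R^d$ has a convex hierarchy with $\mathrm{Cost}(\mathcal P_k)\le Cf(k)\,\mathrm{Opt}(P,k)$ for all $k$.*
2. *$\sum_k f(k)^{-1/z}<\infty$.*

*When the sum converges, $C$ can be taken independent of $d$, and the hierarchy can be computed in deterministic polynomial time.*

For $k$-median, ratio $O(k\log^{1.01}k)$ is therefore achievable and $O(k\log k)$ is not. The worst ratio over inputs with $n$ distinct points is $\Theta(n^z)$. Our second result shows that a guarantee in expectation saves a factor of about $k$.

**Theorem 1.2** *For every $z\ge1$, a randomized algorithm with polynomial expected running time outputs a convex hierarchy such that, in every dimension and for every $k$,*
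$$\mathbf E[\mathrm{Cost}(\mathcal P_k)]=O\big(k^{z-1}\log^{(9z-3)/2}(k+1)\big)\cdot\mathrm{Opt}(P,k).$$
*For $z>1$, an expected ratio $O(f(k))$ requires $\sum_k f(k)^{-1/(z-1)}<\infty$, even in the plane.*

**Properties, extensions and limitations.** *Scope of the lower bounds.* They hold regardless of running time, for any rule that chooses which cluster to split and by which hyperplane.

*New points.* The upper bounds are pointwise. They control the distance from every $x\in\mathbb R^d$ to the center of its cell, whether or not $x$ is an input point.

*Oblique cuts are needed.* With axis-parallel cuts the ratio is unbounded already for $k\le3$, even in expectation (Observation 4.3).

*Limitations.* Our algorithms are sequential. The hard inputs have very large multiplicities and spread, and for $k$-median at least one of the two must be large (Corollary 5.6). We do not determine the logarithmic factors in Theorem 1.2. In particular, we prove no lower bound in expectation for $z=1$.

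## 2 Preliminaries

The input $P\subseteq\mathbb R^d$ is a finite multiset with $n$ distinct points, and sums over $P$ count multiplicities. For a set $A$ of centers let $\mathrm{Cost}(P,A)=\sum_{p\in P}\mathrm{Dist}(p,A)^z$. Let $\mathrm{Opt}(P,k)$ be its minimum over $A\subseteq\mathbb R^d$ with $|A|\le k$.

**Definition 2.1** *A* convex hierarchy *is a sequence $\mathcal P_1=\{P\},\mathcal P_2,\dots,\mathcal P_n$ of partitions of $P$, each obtained from the previous one by splitting one part in two, such that the parts of each partition have pairwise disjoint convex hulls.*

We let $\mathrm{Cost}(\mathcal P_k)$ be the cost when each part uses its best center. This only strengthens the lower bounds. Our upper bounds also hold in the stricter formulation of [5], where the centers of $\mathcal P_k$ are the first $k$ points of one ordering.

We take that ordering from the incremental median problem [15]. The next lemma is the doubling argument of [4, 13], included for completeness.

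**Lemma 2.2** *One can compute in polynomial time an ordering $c_1,\dots,c_n$ of the distinct points with $\mathrm{Cost}(P,\{c_1,\dots,c_k\})=O(\mathrm{Opt}(P,k))$ for all $k$.*

*Proof.* Compute constant-factor solutions $A_k\subseteq P$ with $|A_k|\le k$, for example by local search [12]. We may assume that $o_k=\mathrm{Cost}(P,A_k)^{1/z}$ is nonincreasing.

Let $k_0=n$ and let $B_0$ contain all distinct points. While $k_i>1$, let $k_{i+1}$ be the least $k$ with $o_k\le2o_{k_i-1}$. Obtain $B_{i+1}\subseteq B_i$ by moving each point of $A_{k_{i+1}}$ to its nearest point in $B_i$. Then $\mathrm{Dist}(p,B_{i+1})\le2\,\mathrm{Dist}(p,A_{k_{i+1}})+\mathrm{Dist}(p,B_i)$. The numbers $o_{k_i-1}$ at least double with $i$, so Minkowski's inequality gives
$$\mathrm{Cost}(P,B_{i+1})^{1/z}\le4\sum_{l\le i}o_{k_l-1}\le8o_{k_i-1}.$$
Order the points so that every $B_i$ is a prefix. For $k_{i+1}\le k<k_i$, the first $k$ points contain $B_{i+1}$, and $o_{k_i-1}\le o_k$. $\square$

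**The splitting process.** Both algorithms maintain a partition of $\mathbb R^d$ into convex cells. After step $t$, each cell contains exactly one of $c_1,\dots,c_t$, called its *leader*. We write $D_t(x)$ for the distance from $x$ to the leader of its cell. After step 1 the only cell is $\mathbb R^d$.

Step $t\ge2$ splits the cell containing $b=c_t$. Let $a$ be its leader, and let $F_t$ be the set of indices $j\ge t$ such that $c_j$ lies in it. Put
$$\delta=\|b-a\|,\qquad e=\frac{b-a}{\delta},\qquad u(x)=\frac{x-a}{\|x-a\|},\qquad s(x)=\frac{3\delta}{4\|x-a\|},$$
and abbreviate $u_j=u(c_j)$ and $s_j=s(c_j)$. The algorithm chooses a vector $v$ and cuts with the affine function
$$h(x)=\langle v,x-a\rangle-\tfrac34\delta .$$
For $x\ne a$ this equals $\|x-a\|\,(\langle v,u(x)\rangle-s(x))$. Points of the cell with $h(x)>0$ *move* to $b$, and the others stay with $a$.

Always $h(a)<0$, and $h(b)>0$ provided that $\langle v-e,e\rangle>-1/4$. Under this condition the cells induce a convex hierarchy with $\mathrm{Cost}(\mathcal P_k)\le\sum_{p\in P}D_k(p)^z$.

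**Lemma 2.3** *If $x$ moves to $b$ and $\xi=\langle v-e,u(x)\rangle$, then $\|x-b\|^2\le(1+2\xi^2)\|x-a\|^2$.*

*Proof.* Let $\rho=\|x-a\|$. Since $h(x)>0$, we have $\langle e,x-a\rangle>3\delta/4-\xi\rho$. Hence
$$\|x-b\|^2=\rho^2-2\delta\langle e,x-a\rangle+\delta^2\le\rho^2+2\xi\rho\delta-\delta^2/2\le\rho^2+2\xi^2\rho^2.\qquad\square$$

## 3 An Optimal Deterministic Algorithm

A good cut must meet two competing demands. It should avoid the centers that open later, since otherwise it separates them from the points they ought to serve. This requires tilting $v$ away from $e$. But a tilt can push a point to a more distant leader, and such losses multiply over the steps.

We choose a tilt that is bounded by the total weight of the future centers that stay with $a$. A point that moves to $b$ loses those centers for good, so each weight is charged only once.

### 3.1 A One-Sided Plank Lemma

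Fix weights $w_j>0$ with $\sum_jw_j\le1/16$, and write $w(S)=\sum_{j\in S}w_j$. The following lemma uses the extremal argument from Bang's solution of the plank problem [3] (see also [2]), with coefficients in $\{0,1\}$ in place of signs.

**Lemma 3.1** *For $S\subseteq F_t$ let $v(S)=e-2\sum_{j\in S}w_ju_j$. There is a set $S$ such that*
$$\langle v(S),u_j\rangle-s_j\le-w_j/2\quad(j\in S),\qquad\langle v(S),u_j\rangle-s_j\ge w_j/2\quad(j\in F_t\setminus S).$$
*Local search finds it in at most $1/\min_jw_j^2$ moves.*

*Proof.* Note that $\|v(S)\|\le9/8$. We may replace $s_j$ by $\min\{s_j,2\}$. Indeed, an index with value 2 must belong to any valid $S$, and its inequality survives when $s_j$ is increased.

Let $\Psi(S)=\|v(S)\|^2+4\sum_{j\in S}w_js_j$, which lies in $[0,2]$. Let $\gamma_j=\langle v(S),u_j\rangle-s_j$. Adding $j\notin S$ changes $\Psi$ by $4w_j(w_j-\gamma_j)$. Removing $j\in S$ changes it by $4w_j(w_j+\gamma_j)$. So if $j$ violates its inequality, switching its membership increases $\Psi$ by more than $2w_j^2$. $\square$

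### 3.2 The Algorithm and Its Analysis

---
**Algorithm 1** Deterministic convex hierarchy

**Input:** Ordered points $c_1,\dots,c_n$ and weights $w_1,\dots,w_n$

For $t=2,\dots,n$:

1. Find the cell containing $c_t$, its leader, and $F_t$.
2. Compute a set $S_t$ as in Lemma 3.1.
3. Split the cell using $v=v(S_t)$.

**Output:** The sequence of cuts

---

Since $\|v-e\|\le1/8$, every cut separates $a$ from $b$.

**Theorem 3.2** *For all $x\in\mathbb R^d$ and all $j\le k\le n$, Algorithm 1 satisfies $D_k(x)\le(3/w_j)\|x-c_j\|$.*

*Proof.* The value $D_t(x)$ changes only when $x$ moves. If $x$ moves at step $t$, then $|\xi|\le2w(S_t)$ in Lemma 2.3, so the distance grows by a factor of at most $\exp(4w(S_t)^2)$. The centers indexed by $S_t$ share a cell with $x$ before this step and never afterwards. Hence the sets $S_t$, over the steps where $x$ moves, are disjoint. Their weights sum to at most $1/16$, and so
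$$D_k(x)\le\exp(1/64)\,D_i(x)\qquad\text{for all }i\le k.\tag{1}$$

If $x$ and $c_j$ share a cell after step $j$, then $D_j(x)=\|x-c_j\|$, and (1) finishes the proof. Otherwise they are separated at some step $t\le j$, at which $j\in F_t$. By Lemma 3.1,
$$\frac{w_j}2\|c_j-a\|\le|h(c_j)|\le|h(c_j)-h(x)|\le\frac98\|x-c_j\|.$$
Thus $D_{t-1}(x)=\|x-a\|\le(1+\frac9{4w_j})\|x-c_j\|$. Now apply (1) and $w_j\le1/16$. $\square$

*Proof of the upper bound in Theorem 1.1.* Replacing $f(k)$ by $\min\{f(k),k^{2z}\}$ preserves convergence, so assume $f(k)\le k^{2z}$. Let $H=\sum_kf(k)^{-1/z}$. Run Algorithm 1 on the ordering of Lemma 2.2 with $w_j=f(j)^{-1/z}/(16H)$.

The weights are nonincreasing. Applying Theorem 3.2 to each point and its nearest center among $c_1,\dots,c_k$ gives
$$\mathrm{Cost}(\mathcal P_k)\le(48H)^zf(k)\,\mathrm{Cost}(P,\{c_1,\dots,c_k\})=O(H^zf(k))\,\mathrm{Opt}(P,k).$$
Since $1/w_n\le16Hn^2$, the algorithm uses polynomially many arithmetic operations. $\square$

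## 4 Lower Bounds in the Plane

The obstruction is already present in the first cut. Two heavy points force this cut to pass close to the origin. We then block every direction with a pair of points that ought to stay together until some later level.

**Lemma 4.1** *Let $K\ge1$, and let $\theta_1,\dots,\theta_m\in(0,1]$ have sum greater than $\pi$. There is a planar input with $2m+2$ distinct points on which every convex hierarchy satisfies at least one of the inequalities*
$$\mathrm{Cost}(\mathcal P_2)\ge K\,\mathrm{Opt}(P,2),\qquad\mathrm{Cost}(\mathcal P_{2i+1})\ge\frac{\mathrm{Opt}(P,2i+1)}{2(4\theta_i)^z}\quad(1\le i\le m).$$

*Proof.* Cover $[0,\pi]$ by open intervals $I_1,\dots,I_m$ of lengths $\theta_1,\dots,\theta_m$. Let $p_i,q_i$ be the points of norm $R_i=2^i$ whose polar angles are the endpoints of $I_i$. Every line through the origin strictly separates some pair $p_i,q_i$. Strict separation is an open condition, and the lines through the origin form a compact set. So for some $\eta\in(0,1]$, every line within distance $\eta$ of the origin strictly separates some pair.

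Add $p_0=(0,0)$ and $q_0=(\eta,0)$. For $0\le i\le m$, give $p_i$ and $q_i$ multiplicity $M_i=L^{m-i}$. The integer $L$ is chosen sufficiently large once the points are fixed. Let $\gamma$ and $R$ be the smallest and largest distance between distinct points. We use repeatedly that a cluster containing two points at distance $\ell$, each of multiplicity at least $M$, costs at least $M(\ell/2)^z$.

We have $\mathrm{Opt}(P,2)\le2mM_1R^z$. If $\mathcal P_2$ keeps $p_0$ and $q_0$ together, it costs at least $LM_1(\gamma/2)^z$, and the first inequality holds for large $L$.

Otherwise, a line strictly separating the two parts of $\mathcal P_2$ crosses the segment $p_0q_0$. It therefore separates $p_i$ from $q_i$ for some $i\ge1$. In $\mathcal P_{2i+1}$, two of the $2i+2$ points $p_0,q_0,\dots,p_i,q_i$ share a cluster, and they are not the pair $p_i,q_i$. If one of them has index $i$, their distance is at least $R_i/2$. If neither does, both have multiplicity at least $LM_i$. In both cases, for large $L$,
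$$\mathrm{Cost}(\mathcal P_{2i+1})\ge M_i(R_i/4)^z.$$
On the other hand, opening all of these points except $q_i$ shows that, for large $L$,
$$\mathrm{Opt}(P,2i+1)\le M_i(\theta_iR_i)^z+2mM_iR^z/L\le2M_i(\theta_iR_i)^z.\qquad\square$$

*Proof of the lower bounds in Theorems 1.1 and 1.2.* Scaling $f$ does not affect divergence, so it suffices to rule out ratio $f$ itself. By monotonicity, either series diverges if and only if it diverges over the odd integers. All optima appearing in Lemma 4.1 are positive.

Suppose $\sum_kf(k)^{-1/z}=\infty$. Apply Lemma 4.1 with $K=2f(2)$, $\theta_i=f(2i+1)^{-1/z}/16$, and $m$ large enough. Every convex hierarchy then has ratio at least $2f(k)$ at some level $k$.

Now suppose that $z>1$ and $\sum_kf(k)^{-1/(z-1)}=\infty$. Pick $\lambda\in(0,1]$ with $10\cdot4^z\lambda^{z-1}<1/2$. Set $K=2f(2)$ and $\theta_i=\lambda f(2i+1)^{-1/(z-1)}$. Take the least $m$ with $\sum_{i\le m}\theta_i>\pi$, so that this sum is at most 5.

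Assume that a random convex hierarchy has expected ratio at most $f(k)$ for each $k$. By Markov's inequality, the inequality for level 2 holds with probability at most $1/2$. The one for level $2i+1$ holds with probability at most
$$2(4\theta_i)^zf(2i+1)=2\cdot4^z\lambda^{z-1}\theta_i.$$
These probabilities sum to less than 1, contradicting Lemma 4.1. $\square$

Taking $\theta_i=4/m$ and $K=m^z$ in Lemma 4.1, and $w_j=1/(16n)$ in Theorem 3.2, gives the following.

**Corollary 4.2** *In every dimension $d\ge2$, the best simultaneous ratio that can be guaranteed on inputs with at most $n$ distinct points is $\Theta(n^z)$.*

**Observation 4.3** *If all cuts are axis-parallel, the ratio is unbounded for $k\le3$, even in expectation.*

*Proof.* Take the points $(\pm1,0)$ with multiplicity $\lceil L^{2z}\rceil$ and the points $(\pm1,L)$ with multiplicity 1. A horizontal first cut has ratio at least $L^z/2$ at $k=2$. A vertical first cut forces ratio at least $(L/4)^z$ at $k=3$. One of the two has probability at least $1/2$. $\square$

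## 5 A Randomized Algorithm

In this section we prove the upper bound of Theorem 1.2. We tilt each cut by Gaussian noise. The chance that a cut passes through a point is charged to the fraction of future centers that the cut separates from that point. Charging cuts to the centers they split off is also used in flat explainable clustering [9]. Here we must additionally respect the prescribed order of the splits and control the growth of $D_t(x)$.

Below, $C$ denotes constants depending only on $z$, and $\varphi$ is the standard normal density. We fix
$$w_j=\frac1{64j\ln^2(j+1)},$$
so that $\sum_jw_j\le1/16$. At step $t$ we use the parameters
$$\tau=4\sqrt{\ln(t+1)},\qquad\varepsilon=\exp(-\tau^2/2)=(t+1)^{-8},\qquad\sigma=\kappa\tau^{-3},\qquad\beta=2\sigma\tau,$$
adding the subscript $t$ when needed. The constant $\kappa\le1/100$ depends on $z$ and is fixed in Lemma 5.4. Note that $\tau>4$, and that a standard normal $X$ has $\Pr[|X|\ge\tau]\le\varepsilon$.

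### 5.1 The Random Cut

Let $\mu$ be the probability distribution on $F_t$ proportional to the weights $w_j$.

---
**Algorithm 2** Random choice of $v$ at step $t$

1. Let $U=\sum_{j\in F_t}\mu_ju_j$.
2. If $\|U\|>1/2$ and $\mu\{j:\langle e,u_j\rangle-s_j\ge\beta\}<1/6$, set $\bar v=e-8\beta U/\|U\|$. Otherwise set $\bar v=e$.
3. Define $y(x)=(s(x)-\langle\bar v,u(x)\rangle)/\sigma$ and $y_j=y(c_j)$.
4. Draw a standard Gaussian vector $g_1$ until $\langle g_1,e\rangle\ge-\tau$.
5. With $\alpha=1/(2\tau^2)$, draw a standard Gaussian vector $g_2$ until $G=\sqrt{1-\alpha^2}\,g_1+\alpha g_2$ satisfies
$$\langle G,e\rangle\ge-2\tau\qquad\text{and}\qquad|\langle G,u_j\rangle-y_j|\ge w_j/\tau^2\quad\text{for all }j\in F_t.$$

**Output:** $v=\bar v+\sigma G$

---

The cut separates $a$ from $b$ because $\langle v-e,e\rangle\ge-9\beta>-1/4$. For $x\ne a$,
$$h(x)=\sigma\|x-a\|\,\big(\langle G,u(x)\rangle-y(x)\big).\tag{2}$$
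In statements about a single step, probabilities are conditional on all earlier steps.

Each step falls into one of three cases:

- **(I)** $\|U\|\le1/2$ and $\bar v=e$.
- **(II)** $\|U\|>1/2$, $\bar v=e$, and $\mu\{j:y_j\le-2\tau\}\ge1/6$.
- **(III)** $\bar v\ne e$ and $\mu\{j:y_j\ge2\tau\}\ge1/6$.

Only the last claim needs an argument. If $\|U\|>1/2$, then more than $1/3$ of the mass has $\langle u_j,U/\|U\|\rangle\ge1/4$. When $\bar v\neq e$, at least $1/6$ of the mass has this property together with $\langle e,u_j\rangle-s_j<\beta$. For these indices $\sigma y_j>\beta$.

**Lemma 5.1** *Each draw in Algorithm 2 is accepted with probability at least $1/2$. Moreover:*

*(a) The density of $G$ is at most 4 times the standard Gaussian density.*

*(b) $G$ can be coupled with a standard Gaussian $g$ so that $\Pr[|\langle G-g,u\rangle|\ge1/\tau]\le4\varepsilon$ for every unit vector $u$.*

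*Proof.* A draw of $g_1$ fails with probability at most $\varepsilon$. Given $g_1$, a draw of $g_2$ fails with probability at most
$$\varepsilon+\sum_j\frac{2w_j/\tau^2}{\alpha\sqrt{2\pi}}\le\varepsilon+\frac18.$$
So each rejection stage multiplies densities by at most 2, which gives (a).

Let $g_1',g_2'$ be the first draws of the two stages, and put $g=\sqrt{1-\alpha^2}\,g_1'+\alpha g_2'$. The events $g_1\ne g_1'$, $|\langle g_2',u\rangle|\ge\tau$ and $|\langle g_2,u\rangle|\ge\tau$ have probabilities at most $\varepsilon$, $\varepsilon$ and $2\varepsilon$. If none occurs, then $|\langle G-g,u\rangle|<2\alpha\tau=1/\tau$. $\square$

### 5.2 Measuring Progress

If step $t$ splits the cell of $x$, let $\Lambda_t(x)$ be the $\mu$-mass of the indices $j\in F_t$ for which the cut separates $c_j$ from $x$. Otherwise let $\Lambda_t(x)=0$.

**Lemma 5.2** *For every $x$ and every outcome, $\sum_{t\le k}\Lambda_t(x)\le1+\ln(1/w_k)=O(\log(k+1))$.*

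*Proof.* Let $t_1<\dots<t_q\le k$ be the steps that split the cell of $x$. Then $w(F_{t_{i+1}})\le\exp(-\Lambda_{t_i}(x))\,w(F_{t_i})$. Also $w(F_{t_1})\le1$, $w(F_{t_q})\ge w_{t_q}\ge w_k$, and $\Lambda_{t_q}(x)\le1$. $\square$

**Lemma 5.3** *Let $x\ne a$ lie in the cell split at step $t$, and write $\Lambda=\Lambda_t(x)$. Then*
$$\varphi(y(x))\le C\tau(\mathbf E[\Lambda]+\varepsilon).$$
*In case (III), also $\Pr[x\text{ moves}]\le C(\mathbf E[\Lambda]+\varepsilon)$. The constants do not depend on $\kappa$.*

*Proof.* Write $y=y(x)$, $u=u(x)$ and $X=\langle g,u\rangle$, with $g$ as in Lemma 5.1. The first claim is immediate if $|y|>\tau$. If $|y|\le\tau$, then $X$ falls in each of the intervals $[y+1/\tau,y+2/\tau]$ and $[y-2/\tau,y-1/\tau]$ with probability at least
$$q=\exp(-3)\,\varphi(y)/\tau.$$

*Cases (II) and (III).* There is a set of indices of mass at least $1/6$ with a common designated side, that of $b$ in (II) and that of $a$ in (III). By (2) and Lemma 5.1(a), each of these centers lands on that side except with probability $4\varepsilon$. If $\mathcal E$ is the event that $x$ lands on the other side, then
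$$\mathbf E[\Lambda]\ge(\Pr[\mathcal E]-4\varepsilon)/6.$$
This proves the second claim. For $|y|\le\tau$, Lemma 5.1(b) gives $\Pr[\mathcal E]\ge q-4\varepsilon$, which proves the first.

*Case (I).* Assume $|y|\le\tau$. Since $\langle U,u\rangle\le1/2$, the indices with $\langle u_j,u\rangle\le3/4$ have mass at least $1/7$. Fix such a $j$, and put $\lambda=\langle u_j,u\rangle$ and $Z=\langle g,u_j\rangle$. By Lemma 5.1(b), the cut separates $x$ from $c_j$ with probability at least $\Pr[\mathcal E_j]-8\varepsilon$, where
$$\mathcal E_j=\{X\ge y+\tfrac1\tau,\ Z\le y_j-\tfrac1\tau\}\cup\{X\le y-\tfrac1\tau,\ Z\ge y_j+\tfrac1\tau\}.$$
Negating both $y$ and $y_j$ preserves $\Pr[\mathcal E_j]$, so assume $y\ge0$. If $y_j\ge y$, then $\mathcal E_j$ contains the event $\{X\ge y+1/\tau,\ Z\le y-1/\tau\}$. If $y_j<y$, it contains the same event with $X$ and $Z$ exchanged, which has the same probability.

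Write $Z=\lambda X+\sqrt{1-\lambda^2}\,X'$ with $X'$ an independent standard normal. Suppose that $X\in[y+1/\tau,y+2/\tau]$ and $X'\le-1$.

- If $0\le\lambda\le3/4$, then $Z\le y+\frac3{2\tau}-\frac{\sqrt7}4\le y-\frac1\tau$.
- If $\lambda<0$, then $Z\le-|\lambda|/\tau-\sqrt{1-\lambda^2}\le-1/\tau\le y-1/\tau$.

Hence $\Pr[\mathcal E_j]\ge q\Pr[X'\le-1]\ge q/7$, and $\mathbf E[\Lambda]\ge(q/7-8\varepsilon)/7$. $\square$

### 5.3 Bounding the Cost

We first prove the analogue of (1).

**Lemma 5.4** *If $\kappa$ is small enough, then for all $x$ and $i\le k$,*
$$\mathbf E[D_k(x)^z\mid\text{steps }1,\dots,i]\le C\,D_i(x)^z.$$

*Proof.* Consider a step $t$ that splits the cell of $x$, with $x\ne a$. Let $\Gamma=(D_t(x)/D_{t-1}(x))^z$ and $\Lambda=\Lambda_t(x)$. The event $\Gamma>1$ requires $x$ to move.

If $\bar v=e$ and $y(x)\le0$, then $x$ is closer to $b$ than to $a$, so $\Gamma\le1$. If $\bar v=e$ and $y(x)>0$, then by Lemma 5.1(a) the point moves with probability at most $2\exp(-y(x)^2/2)\le6\varphi(y(x))$. The remaining possibility is case (III). So Lemma 5.3 gives, in all cases,
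$$\Pr[\Gamma>1]\le C\tau(\mathbf E[\Lambda]+\varepsilon).$$

By Lemma 2.3, $\Gamma\le(1+2\xi^2)^{z/2}$, where $|\xi|\le8\beta+\sigma|\langle G,u(x)\rangle|$. When $|\langle G,u(x)\rangle|\le2\tau$, this gives $\Gamma-1\le C\beta^2$. The opposite event contributes at most $C\varepsilon$ to $\mathbf E[\Gamma]$, by Lemma 5.1(a) and Cauchy–Schwarz. Therefore
$$\mathbf E[(\Gamma-1)^+]\le C\beta^2\tau\,\mathbf E[\Lambda]+C\varepsilon,$$
with $C$ independent of $\kappa$. Since $\beta^2\tau=4\kappa^2\tau^{-3}$, we can fix $\kappa$ so that the coefficient of $\mathbf E[\Lambda]$ is at most $1/(2\tau^3)$. Using $\exp(-q)\le1-q/2$ on $[0,1]$, we obtain
$$\mathbf E[\Gamma\exp(-\Lambda/\tau^3)]\le\mathbf E[(\Gamma-1)^+]+\mathbf E[\exp(-\Lambda/\tau^3)]\le1+C\varepsilon.$$
At all other steps the distance does not change, and the same inequality holds with $\Gamma=1$.

Iterating, the conditional expectation of $D_k(x)^z\exp(-\sum_{i<t\le k}\Lambda_t(x)/\tau_t^3)$ is at most $D_i(x)^z\prod_t(1+C\varepsilon_t)$, and this product is bounded. The sum in the exponent is also bounded, for every outcome. Indeed, by Lemma 5.2, the steps with $2^l\le\ln(t+1)<2^{l+1}$ contribute $O(2^l\cdot2^{-3l/2})$ for each $l\ge0$. $\square$

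Next we bound the cost of separating a point from a future center.

**Lemma 5.5** *Let $p$ lie in the cell split at step $t$, let $j\in F_t$, and suppose that $r=\|p-c_j\|$ satisfies $0<2r\le\|p-a\|$. Put $x_\theta=c_j+\theta(p-c_j)$, and let $\mathcal S$ be the event that the cut separates $p$ from $c_j$. Then*
$$\mathbf E[D_t(p)^z\,\mathbf 1_{\mathcal S}]\le C\,r^z\,\tau^4\Big(\frac{\tau^5}{w_j}\Big)^{z-1}\Big(\int_0^1\mathbf E[\Lambda_t(x_\theta)]\,d\theta+\varepsilon\Big).$$

*Proof.* Let $\rho=\|p-a\|$, and let $V=\langle v,p-c_j\rangle/r$ be the slope of $h$ along the segment. Each $x_\theta$ with $\theta\in[0,1]$ lies in the cell, at distance between $\rho/2$ and $3\rho/2$ from $a$.

On $\mathcal S$, equation (2) and line 5 of Algorithm 2 give $\sigma\rho w_j/(2\tau^2)\le|h(c_j)|\le r|V|$. Also $D_t(p)\le\rho+\delta$. Hence
$$\mathbf E[D_t(p)^z\mathbf 1_{\mathcal S}]\le\Big(1+\frac\delta\rho\Big)^z\rho\,\Big(\frac{2\tau^2r}{\sigma w_j}\Big)^{z-1}\mathbf E[|V|^{z-1}\mathbf 1_{\mathcal S}].\tag{3}$$

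By Lemma 5.1(a), at the cost of a factor 4 we may evaluate the last expectation with $G$ standard Gaussian. Then $h(x_\theta)$ has density $\varphi(y(x_\theta))/(\sigma\|x_\theta-a\|)$ at zero, and
$$\mathbf E[|V|^{z-1}\mathbf 1_{\mathcal S}]=r\int_0^1\mathbf E\big[|V|^z\mid h(x_\theta)=0\big]\,\frac{\varphi(y(x_\theta))}{\sigma\|x_\theta-a\|}\,d\theta.\tag{4}$$
This is Rice's formula. Here it follows by substituting $h(c_j)=-\theta rV$ in the joint density of $(h(c_j),V)$. That density exists unless $a,p,c_j$ are collinear. The collinear case follows by continuity in $a$, with $\bar v$ and $\delta$ held fixed.

Write $y=y(x_\theta)$. Given $h(x_\theta)=0$, the slope $V$ is Gaussian with variance at most $\sigma^2$ and mean at most $2+\sigma|y|$ in absolute value. So the conditional moment in (4) is at most $C(1+\sigma|y|)^z$. Moreover $\delta/\rho\le2s(x_\theta)\le2(2+\sigma|y|)$. Substituting into (3) gives
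$$\mathbf E[D_t(p)^z\mathbf 1_{\mathcal S}]\le\frac{Cr^z}\sigma\Big(\frac{\tau^2}{\sigma w_j}\Big)^{z-1}\int_0^1(1+\sigma|y(x_\theta)|)^{2z}\,\varphi(y(x_\theta))\,d\theta.$$
If $|y|\le\tau$, the integrand is at most $C\varphi(y)$, which Lemma 5.3 bounds by $C\tau(\mathbf E[\Lambda_t(x_\theta)]+\varepsilon)$. If $|y|=\tau+q$ with $q>0$, the integrand is at most $(2+q)^{2z}\varepsilon\exp(-q)\le C\varepsilon$. Finally, $\sigma=\kappa\tau^{-3}$. $\square$

*Proof of the upper bound in Theorem 1.2.* Run the splitting process with Algorithm 2 on the ordering of Lemma 2.2. By Lemma 5.1 the expected running time is polynomial.

Fix $k$ and $p\in\mathbb R^d$. Let $c_j$ be nearest to $p$ among $c_1,\dots,c_k$, and let $r=\|p-c_j\|$. If $r=0$ then $D_k(p)=0$, so assume $r>0$.

Let $T\ge1$ be the first step after which either $D_T(p)\le2r$, or $p$ and $c_j$ lie in different cells. Then $T\le j$, since $D_j(p)=r$ if they share a cell after step $j$. Applying Lemma 5.4 on each event $\{T=i\}$ gives $\mathbf E[D_k(p)^z]\le C\,\mathbf E[D_T(p)^z]$.

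If $D_T(p)>2r$, then step $T$ separates $p$ from $c_j$. Furthermore, on the event $\{T\ge t\}$, the hypotheses of Lemma 5.5 hold whenever step $t$ splits the cell of $p$. Summing that lemma over $2\le t\le j$ gives
$$\mathbf E[D_T(p)^z]\le(2r)^z+Cr^z\tau_k^4\Big(\frac{\tau_k^5}{w_k}\Big)^{z-1}\Big(\int_0^1\mathbf E\Big[\sum_{t\le k}\Lambda_t(x_\theta)\Big]d\theta+\sum_t\varepsilon_t\Big).$$
By Lemma 5.2 the last factor is $O(\log(k+1))$. Thus
$$\mathbf E[D_k(p)^z]\le C\log^3(k+1)\,\big(k\log^{9/2}(k+1)\big)^{z-1}r^z.$$
Summing over $p\in P$ and using Lemma 2.2 completes the proof. $\square$

The grouping argument of [5] turns this into a simultaneous guarantee when the input has moderate size and spread.

**Corollary 5.6** *Let $z=1$ and $n\ge2$. Let $N$ be the number of points counted with multiplicity, and let $\Delta$ be the ratio of the largest to the smallest nonzero distance. Then*
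$$\mathbf E\Big[\max_{k<n}\frac{\mathrm{Cost}(\mathcal P_k)}{\mathrm{Opt}(P,k)}\Big]=O(\log^3n\cdot\log(N\Delta)).$$

*Proof.* The values $\mathrm{Opt}(P,k)$ with $k<n$ lie within a factor $N\Delta$ of one another. Group the levels by $\lfloor\log_2\mathrm{Opt}(P,k)\rfloor$. Since $\mathrm{Cost}(\mathcal P_k)$ is nonincreasing, each ratio is at most twice the ratio at the smallest level of its group. Sum Theorem 1.2 over these $O(\log(N\Delta))$ levels. $\square$

## 6 Conclusions

We have characterized the approximation ratios that hyperplane hierarchies can guarantee for all $k$ simultaneously, for every power of the Euclidean distance. In particular, no convex hierarchy can guarantee a constant ratio, so non-convex clusters such as those of [5] are needed for one. For $k$-median, asking only for a guarantee in expectation reduces the price from superlinear to polylogarithmic in $k$.

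Two questions remain. Is the necessary condition $\sum_kf(k)^{-1/(z-1)}<\infty$ of Theorem 1.2 also sufficient for $z>1$? And can hierarchies of this quality be computed in few parallel rounds?

## References

[1] A. Arutyunova and H. Röglin. The price of hierarchical clustering. ESA 2022.

[2] K. Ball. The plank problem for symmetric bodies. *Invent. Math.*, 1991.

[3] T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 1951.

[4] M. Chrobak, C. Kenyon, J. Noga, and N. Young. Incremental medians via online bidding. *Algorithmica*, 2008.

[5] V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler, and O. Svensson. Parallel and efficient hierarchical k-median clustering. NeurIPS 2021.

[6] S. Dasgupta and Y. Freund. Random projection trees for vector quantization. *IEEE Trans. Inf. Theory*, 2009.

[7] S. Dasgupta, N. Frost, M. Moshkovitz, and C. Rashtchian. Explainable k-means and k-medians clustering. ICML 2020.

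[8] M. Elkin, A. Filtser, and O. Neiman. Prioritized metric structures and embedding. STOC 2015.

[9] H. Esfandiari, V. Mirrokni, and S. Narayanan. Almost tight approximation algorithms for explainable clustering. SODA 2022.

[10] B. Gamlath, X. Jia, A. Polak, and O. Svensson. Nearly-tight and oblivious algorithms for explainable clustering. NeurIPS 2021.

[11] G. Goranci, S. H.-C. Jiang, P. Kiss, Q. Kong, Y. Qian, and E. Szilagyi. Tree embedding in high dimensions: dynamic and massively parallel. SODA 2026.

[12] A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

[13] G. Lin, C. Nagarajan, R. Rajaraman, and D. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.*, 2010.

[14] K. Makarychev and L. Shan. Near-optimal algorithms for explainable k-medians and k-means. ICML 2021.

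[15] R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.

[16] H. Nikoleit, A. Anand, A. M. Naredla, and H. Röglin. The art of being difficult: combining human and AI strengths to find adversarial instances for heuristics. arXiv:2601.16849, 2026.

[17] C. G. Plaxton. Approximation algorithms for hierarchical location problems. *J. Comput. Syst. Sci.*, 2006.

[18] Y. Wang and B. Moseley. An objective for hierarchical clustering in Euclidean space and its connection to bisecting k-means. AAAI 2020.
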